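# A short proof of Digulescu's coalition-stable matching theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the stable marriage game, n "boys" propose to n "girls". Preferences are strict and complete, each boy follows a fixed list, and each girl keeps the best proposal she receives. Digulescu showed that if the boys never propose below the outcome they are guaranteed, and cooperate once they can gain no more, then they agree on a unique matching, computable in O(n³) time. We make these assumptions precise, in the sense in which his proof uses them, and give a short self-contained proof. Its only lemma is Gale and Shapley's first-rejection argument. It needs no trading cycles, no monotonicity under removal of players and no lattice operations. The same proof shows that the order of the boys' promises is irrelevant, and yields Reny's characterization of the matching in the one-to-one case.

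## 1. OVERVIEW AND MOTIVATION

*Introduction*

An instance of the marriage problem consists of:

- a set B of n boys and a set G of n girls;
- for each boy, a strict ranking of all the girls;
- for each girl, a strict ranking of all the boys.

If the boys propose in order of preference, they reach the Gale-Shapley matching. On the way, a boy may displace others from girls whom he later loses himself. By going straight to his final partner he could help them at no cost. The theorem proved here describes the result when boys make such promises, one after another.

*Prior works*

The proposal algorithm comes from [1 - College Admissions and the Stability of Marriage, Gale and Shapley, 1962]. Collusion which helps some boys and harms none was studied in [2 - Cheating by Men in the Gale-Shapley Stable Matching Algorithm, Huang, 2006].

Our subject is Theorem 3.21, with Algorithm 3.22, of [3 - Strategic play in stable marriage problem, Digulescu, 2016]. Its proof bounds each boy's outcome from below by following a chain of displaced boys. It bounds the outcome of certain "hopeless" boys from above by following a trading cycle. It then removes these boys, and argues that removal harms nobody and that the removed and remaining players never interfere. A more compact account is [4 - Farsighted Collusion in Stable Marriage Problem, Digulescu, 2019]. It uses two cycle arguments, a non-interference argument and an argument about the order of removals.

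The same matching is known in school choice as the full-consent outcome of [5 - School Choice with Consent, Kesten, 2010]. The removal algorithm appears in [6 - A new perspective on Kesten's school choice with consent idea, Tang and Yu, 2014]. An algorithm which fixes the last proposers appears in [7 - On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm, Bando, 2014], where the outcome is shown to withstand deviations by coalitions.

The characterization which we call veto-proofness is due to [8 - Efficient Matching in the School Choice Problem, Reny, 2022]. Reny's proof uses a lemma on pointwise maxima and minima of matchings, also found in [9], followed by several inductive lemmas; see [10] for an account. The papers [5]–[9] allow schools with many seats. We treat only the one-to-one setting of [3].

*Overview of this paper*

Section 2 describes the game and proves the lemma. Section 3 states and proves the theorem.

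The results are known, and so are several ingredients. The lemma is the optimality argument of [1]. That a girl's only suitor cannot gain unless another boy loses is classical; see [2], [6] and [11]. Changing a boy's list in place of removing him follows [5] and [7], and induction along the successive matchings is used in [8].

Our contribution is the shorter route. All stages take place in the original instance, so one application of the lemma shows that the guarantees hold, that they never drop, and that promises are never disturbed. To compare the result with a rival matching, we let each boy open with the better of his two partners and run the game. This play replaces the lattice argument, and we have not seen it used for this purpose before.

*Motivation*

The theorem has been reached from several directions, each with its own apparatus. In the marriage game it can be proved from the rules of the game alone.

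## 2. PRELIMINARIES

A *matching* is a bijection from B to G. We write g ≥_b h if boy b likes g at least as much as h. For two maps from B to G, we write ν ≥ μ if ν(b) ≥_b μ(b) for every b.

**Game Model 2.1**

Each boy chooses a *list*, which is an ordering of all the girls. He *opens* with its first entry. While there are uncoupled boys, one of them proposes to the next girl on his list. She keeps the best proposer she has had so far and rejects the other, if any. Boys never leave a partner voluntarily.

A *play* is a complete run, with the uncoupled boys taking turns in any order. Its *outcome* is the final matching.

*Discussion*: These are Assumptions 2.1, 2.3 and 2.8 of [3]. A girl stays coupled from her first proposal onward. So no boy can be rejected by all n girls, and the play ends exactly when every girl has received a proposal.

**Definition 2.2 (lists)**

A boy's *naive list* is his true ranking. His *g-first list* is g, followed by the other girls in his true order. A list *respects* a girl h if the boy prefers to h every girl listed ahead of her.

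*Discussion*: The naive list respects every girl. Boy b's g-first list respects h whenever g ≥_b h.

**Definition 2.3 (veto)**

Boy b has a *veto* on a matching ν if he prefers some girl to ν(b), and she prefers him to her partner in ν.

*Discussion*: This is the legitimate direct veto power of [3]. In the usual terminology, b belongs to a blocking pair.

**Observation 2.4 (two facts about any play)**

(a) The girl who receives the last proposal receives no other.

(b) A boy who uses his naive list has no veto on the outcome. Neither does a boy who uses his g-first list, unless he ends with g.

*Proof*: (a) The play ends when the last uncoupled girl receives her first proposal. (b) Such a boy has been rejected by every girl he prefers to his final partner, and each girl ends with her best proposer. ∎

**Lemma 2.5 (first rejection)**

Let ν be a matching. Consider a play in which each boy b's list respects ν(b), and each boy with a veto on ν opens with his partner in ν. Then no boy b is ever rejected by ν(b). In particular, the outcome is ≥ ν.

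*Proof*: Otherwise take the first such rejection, in which g = ν(b) rejects b in favor of c. Boy c has proposed to g without having been rejected by ν(c), so he lists g ahead of ν(c). Hence he prefers g to ν(c). Since g prefers c to b, boy c has a veto on ν. But he did not open with ν(c), a contradiction. ∎

## 3. MAIN RESULT AND ALGORITHM

**Example 3.1**

Rankings are in descending order, and omitted entries follow in any order.

| Boy | Ranking | Girl | Ranking |
|---|---|---|---|
| b1 | g2, g3, g1 | g1 | b1, b3, b2 |
| b2 | g1, g2 | g2 | b2, b1 |
| b3 | g1, g3 | g3 | b3, b4, b1 |
| b4 | g3, g4 | g4 | b4 |

Write a matching as the sequence of partners of b1, …, b4. The Gale-Shapley matching is (g1, g2, g3, g4). Both (g2, g1, g3, g4) and (g3, g2, g1, g4) improve on it. The following rules decide between them.

**Definition 3.2 (promises, Worse and Opt)**

A *promise* binds a boy to open with a specified girl. A boy is *bound* if he has made a promise, and *free* otherwise. Fix the promises made so far.

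- A *floor* is a map f from B to G. A play *obeys* f if the bound boys keep their promises and each free boy b's list respects f(b).
- A floor f is *safe* if every play which obeys it has outcome ≥ f. **Worse** is the greatest safe floor. We will prove that it exists whenever it is needed.
- A play is *permitted* if it obeys Worse. A coalition is *infeasible* if what it offers cannot result from a permitted play.
- **Opt**(b) is the best partner that b obtains in a permitted play. Thus every coalition offering him more is infeasible.

**Definition 3.3 (negotiation)**

A *negotiation* starts with all boys free and proceeds in stages. At each stage, one or more free boys b with Opt(b) = Worse(b) promise to open with that girl. The negotiation stops when there is no such boy.

*Discussion*: The restriction to permitted plays is Assumption 3.20 of [3], which forbids relatively suicidal plays. The promises express its Assumption 3.16 on cooperation. They are unconditional, which is its Assumption 3.10 on not taking sides.

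Two points are informal in [3], and we settle both as its proof does.

First, Worse and the permitted plays are defined there in terms of each other. We take the greatest safe floor. This will turn out to be the value used in [3], the Gale-Shapley partner among the players who remain.

Second, a boy promises only once his optimum is also guaranteed. The boys cannot all be granted their initial optima: in Example 3.1, both b2 and b3 start with optimum g1.

**Definition 3.4 (veto-proof matching, after [8])**

A matching ν is *available against* M if every boy b with a veto on ν has ν(b) ≥_b M(b). The matching M is *veto-proof* if every matching ν available against it satisfies M ≥ ν.

*Discussion*: So any alternative which gives somebody more than M needs the consent of a boy to whom it gives less.

**Theorem 3.5**

For every instance, under Game Model 2.1 and Definitions 3.2 and 3.3, there is a matching M with the following properties.

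1. Every negotiation ends with all boys bound, and their promises form M. At the stage where b promises, and at all later stages, Opt(b) = Worse(b) = M(b). Thus M is the unique matching of the grand coalition which gives every boy his optimum.
2. M is the only veto-proof matching.
3. M is coalition-stable. More precisely, let the members of a coalition use arbitrary lists, permitted or not, and let each other boy b use his M(b)-first list or his naive list. If no member does worse than in M, then nobody does better.
4. Algorithm 3.6 computes M in O(n³) time and O(n²) space.

Parts 1, 3 and 4 give Theorem 3.21 of [3] and its algorithm. Part 3 also contains the one-to-one case of the equilibrium existence theorem of [7].

**Algorithm 3.6 (Algorithm 3.22 of [3]; see also [6])**

1. Run Gale-Shapley on the remaining boys and girls.
2. For each girl who received exactly one proposal, output her together with her proposer, and remove both.
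3. If any boys remain, return to line 1.

*Proof of Theorem 3.5*:

At a given stage, a *reference play* is one in which each free boy uses his naive list and each bound boy uses the g-first list for his promised girl g. The bound boys make their opening proposals before anyone else moves. Fix a reference play at each stage, and write μ for its outcome.

**Step 1: Worse = μ, no permitted play rejects a bound boy, and μ never drops from one stage to the next.**

Assume inductively that μ gives each bound boy his promised girl. At the first stage this is vacuous.

By Observation 2.4(b), only bound boys can have a veto on μ, and they open with their partners in μ. So Lemma 2.5 applies to every play which obeys μ. Such a play has outcome ≥ μ, and in it no boy b is rejected by μ(b). In particular μ is safe. The reference play obeys every floor, so μ ≥ f for every safe floor f. Hence Worse = μ.

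The new promises are therefore pairs of μ, and the next reference play obeys μ. So its outcome is ≥ μ, and in it every bound boy, old or new, keeps his promised girl. This completes the induction.

**Step 2: While some boy is free, some free boy can promise.**

In the reference play the bound boys move first and are never rejected, so the last proposal comes from a free boy. By Observation 2.4(a), he is the only suitor of that girl.

Now let b be any free boy who is the only suitor of a girl g in the reference play, so that μ(b) = g. In a permitted play, let c be the boy who ends with g. He is free, because bound boys keep their partners in μ. Also g ≥_c μ(c), so he proposed to g in the reference play. Hence c = b, and Opt(b) = g = Worse(b).

Thus a negotiation ends with all boys bound. Fix one negotiation. By Step 1 its promises form a matching M, namely the final μ, and M ≥ μ at every stage. Once bound, b obtains M(b) in every permitted play.

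**Step 3: M is veto-proof.**

Let ν be available against M. Consider a play in which each boy b uses the g-first list, where g is *the better of M(b) and ν(b)*. Call its outcome ω. Each boy b's list respects ν(b), and the boys with a veto on ν open with their partners in ν. So ω ≥ ν by Lemma 2.5.

We show, stage by stage, that every boy b opens with M(b) in this play. Suppose this holds for the boys bound before some stage. They then keep their promises. Each free boy b respects μ(b), since M ≥ μ. So the play is permitted at that stage, and any boy b who promises there satisfies

M(b) = Opt(b) ≥_b ω(b) ≥_b ν(b).

Thus he too opens with M(b). Every boy eventually promises, so M ≥ ν.

**Step 4: Every veto-proof matching N equals M.**

Suppose the promises made before some stage are pairs of N. Only bound boys can have a veto on μ, and they have the same partners in μ as in N. So μ is available against N, which gives N ≥ μ.

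The play in which every boy b opens with N(b) is therefore permitted, and its outcome is N. A boy b who promises at this stage obtains M(b) in every permitted play, so N(b) = M(b). By induction, N = M.

Steps 3 and 4 prove part 2. They also complete part 1, since every negotiation ends in the one veto-proof matching.

For part 3, let ν be the outcome. The members of the coalition do at least as well as in M. By Observation 2.4(b), any other boy b with a veto on ν ends with M(b). So ν is available against M, and M ≥ ν.

For part 4, note that in a reference play the promised girls refuse all free boys, by Step 1. Ignoring the proposals to these girls leaves a Gale-Shapley run on the remaining players. The outcome of such a run, and hence its set of proposals, does not depend on the order of turns: by Step 1 with no promises, it is the greatest safe floor of that instance. By Step 2, line 2 of the algorithm selects at least one boy, and every boy it selects can promise. So the algorithm carries out a negotiation and outputs M.

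*Complexity analysis*: There are at most n runs of Gale-Shapley, each with at most n² proposals. A table of the girls' rankings, of size O(n²), lets each proposal be handled in constant time. ∎

*Discussion*: Our Worse(b) is also the best outcome that b can secure on his own against permitted lists, as Definition 3.18 of [3] requires. For a bound boy this is immediate from Step 1. A free boy b secures μ(b) with his naive list. He cannot secure more, because the others may all open with their partners in μ. Since b has no veto on μ, every better girl then rejects him.

**Example 3.7**

On Example 3.1 the algorithm carries out the following negotiation.

| Stage | Worse | New promise |
|---|---|---|
| 1 | (g1, g2, g3, g4) | b4 opens with g4 |
| 2 | (g3, g2, g1, g4) | b1 opens with g3 |
| 3 | (g3, g2, g1, g4) | b2 opens with g2 |
| 4 | (g3, g2, g1, g4) | b3 opens with g1 |

So M = (g3, g2, g1, g4). The rival (g2, g1, g3, g4) is better for b1 and b2. However, b3 has a veto on it at g1, and he does worse in it than in M.

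## 4. CONCLUSION AND FURTHER RESEARCH

Steps 1 and 2 replace the chain, cycle and removal arguments of [3]. They already give uniqueness in the sense used there, where the order of promises is prescribed by the algorithm. Steps 3 and 4 give uniqueness over all orders, together with a description of M that does not depend on how the negotiation is modeled.

We have not tried to improve the running time. Algorithms which take O(n²) time are given in [4], [12] and [13].

Observation 2.4(a) and Step 2 use the fact that every girl ends up matched. It would be useful to know whether the proof can be kept as short with incomplete lists and girls who have several slots.

## REFERENCES

[1] D. Gale and L. S. Shapley, College admissions and the stability of marriage, *American Mathematical Monthly* 69 (1962), 9–15.

[2] C.-C. Huang, Cheating by men in the Gale-Shapley stable matching algorithm, *Proceedings of ESA 2006*.

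[3] M. Digulescu, Strategic play in stable marriage problem, arXiv:1608.07575 (2016).

[4] M. Digulescu, Farsighted collusion in stable marriage problem, arXiv:1905.11064 (2019).

[5] O. Kesten, School choice with consent, *Quarterly Journal of Economics* 125 (2010), 1297–1348.

[6] Q. Tang and J. Yu, A new perspective on Kesten's school choice with consent idea, *Journal of Economic Theory* 154 (2014), 543–561.

[7] K. Bando, On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm, *Games and Economic Behavior* 87 (2014), 269–287.

[8] P. J. Reny, Efficient matching in the school choice problem, *American Economic Review* 112 (2022), 2025–2043.

[9] L. Ehlers and T. Morrill, (Il)legal assignments in school choice, *Review of Economic Studies* 87 (2020), 1837–1875.

[10] C. Thomas, Priority-neutral matching lattices are not distributive, arXiv:2404.02142 (2024).

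[11] A. E. Roth, The economics of matching: stability and incentives, *Mathematics of Operations Research* 7 (1982), 617–628.

[12] J. Wako, A polynomial-time algorithm to find von Neumann-Morgenstern stable matchings in marriage games, *Algorithmica* 58 (2010), 188–220.

[13] Y. Faenza and X. Zhang, Legal assignments and fast EADAM with consent via classical theory of stable matchings, arXiv:1809.08506 (2018).
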